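# ON THE COMPLEXITY OF CANONICAL CORRELATION ANALYSIS WITH MEASUREMENT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized canonical correlation analysis maximizes a lower bound on the likelihood of a latent variable model with known measurement noise. We determine what it costs to maximize that likelihood itself.

If all canonical components are kept, one eigendecomposition suffices. Keeping only one, or dropping only one, makes the problem NP-hard. For $r$ components and $k\ge d$ samples in dimension $d$, the likelihood can nevertheless be maximized within a constant factor in time $d^{O(r^2\log^2k)}$. Under the exponential time hypothesis, this exponent is optimal up to an absolute constant.

## 1. INTRODUCTION

De Bie and De Moor [1] explain the ridge regularization [3] of canonical correlation analysis (CCA) [2] by adding measurement noise to a latent variable model. Averaging the log likelihood over that noise gives regularized CCA (RCCA). By Jensen's inequality, the average is only a lower bound on the true log likelihood. They discuss the true maximum likelihood estimator for regression, and remark that the derivation has no simple counterpart for CCA.

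This paper asks how hard it is to do without Jensen's inequality. Theorem 3 gives a quasi-polynomial algorithm for any fixed number of components, and Theorem 6 gives a matching lower bound. Behind the latter is a structural fact (Theorem 4): every quadratic function on a Grassmannian is, up to scale, shift and an arbitrarily small error, a profile likelihood of this model.

The neighbouring problems are all easy. Without measurement noise, CCA maximizes the likelihood for any number of components [4], [5]. For a single data set with known noise, one clips eigenvalues [6], also under a rank constraint [7]. The regression problem in the appendix of [1] reduces to a line search [8], and has a convex formulation [9]. Computational barriers are known for CCA under sparsity constraints [10], but we know of no earlier hardness result or global algorithm for the present model.

Quadratic optimization on Grassmannians is NP-hard [11], [12]. That fact alone gives no sharp exponent, so we prove a version that counts the terms of the quadratic function (Theorem 5). Our other tools are the variational form of the likelihood [13], Newman's rational approximation [14], and the algorithm of Grigoriev and Pasechnik [15].

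**General notation.** The data are $X\in\mathbf R^{d_X\times k}$ and $Y\in\mathbf R^{d_Y\times k}$, and $d=d_X+d_Y$. Means are zero. The joint sample covariance $S$ has blocks $C_X,C_Y,C_{XY}$. Subscripts $X,Y$ also denote blocks of other matrices. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute.

## 2. FROM THE EXPECTED LOG LIKELIHOOD TO THE LIKELIHOOD

The model with $r$ components is
$$X=M_XC+N_X+D_X,\qquad Y=M_YC+N_Y+D_Y .$$
All sources are independent, with iid centred gaussian columns. The columns of $C\in\mathbf R^{r\times k}$ have covariance $I$, and those of $N_X,N_Y$ have unknown covariances. The measurement noise $D_X,D_Y$ has known positive definite covariance, which we take to be $I$ by a change of coordinates. For $r=d_X=d_Y$, this is the closure of model (17) of [1]. A smaller $r$ sets all but $r$ canonical correlations to zero.

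The covariance of a sample is $\Gamma=MM^T+\Psi$, with $\Psi\succeq I$ block diagonal. These matrices form the set
$$\mathcal M_r=\{\Gamma\succeq I:\ \operatorname{rank}\Gamma_{XY}\le r\}.$$
Indeed, if $K=\Gamma-I\succeq0$, then $K_{XY}=K_X^{1/2}V_X\Xi V_Y^TK_Y^{1/2}$, where $V_X\Xi V_Y^T$ is the singular value decomposition of a contraction of rank at most $r$. One can take $M_X=K_X^{1/2}V_X\Xi^{1/2}$, and likewise $M_Y$.

**Notation.** Up to a constant, the log likelihood is $-\frac k2\ell(\Gamma)$, where
$$\ell(\Gamma)=\log\det\Gamma+\operatorname{tr}\Gamma^{-1}S .$$
Put $\ell_r=\min_{\mathcal M_r}\ell$. An error $1/k$ in $\ell$ is a constant factor in the likelihood. Define
$$f(a)=\begin{cases}a&0\le a\le1,\\ 1+\log a&a\ge1,\end{cases}\qquad F(A)=\operatorname{tr}f(A).$$
The matrix $A\vee I$ is $A$ with its eigenvalues below 1 raised to 1.

### 2.1. Eigenvalue clipping as the estimator with all components

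In this notation, the bound of [1] reads, for $K\succ0$,
$$\ell(K+I)\le\log\det K+\operatorname{tr}K^{-1}(S+I).$$
By [5] applied to $S+I$, RCCA minimizes the right side for every $r$. For the left side we recall a known result [6].

**Theorem 1** *For $A\succeq0$, the minimum of $\log\det\Psi+\operatorname{tr}\Psi^{-1}A$ over $\Psi\succeq I$ is $F(A)$, attained at $A\vee I$. In particular, $S\vee I$ maximizes the likelihood when $r=\min(d_X,d_Y)$.*

**Proof.** Take $A$ diagonal, with entries $a_i$, and let $p_i\in(0,1]$ be the diagonal entries of $\Psi^{-1}$. By Hadamard's inequality the cost is at least $\sum_i(a_ip_i-\log p_i)\ge\sum_if(a_i)$. Equality holds at $A\vee I$. ∎

### 2.2. The estimator with fewer components as a low rank update

**Theorem 2** *Let $S\succ0$. For $U\in\mathbf R^{d\times r}$ with $U^TS^{-1}U\prec I$, put*
$$\Phi(U)=F(C_X-U_XU_X^T)+F(C_Y-U_YU_Y^T)-\log\det(I-U^TS^{-1}U),$$
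$$\Gamma(U)=UU^T+\operatorname{diag}\big((C_X-U_XU_X^T)\vee I,\ (C_Y-U_YU_Y^T)\vee I\big).$$
*Then $\ell(\Gamma(U))\le\Phi(U)$ and $\ell_r=\min\Phi$.*

**Proof.** Let $\Gamma=MM^T+\Psi$ and $\Omega\succ0$. Let $(z,c)$ be centred gaussian, with covariances $S,\Omega$ and cross covariance $U\Omega^{1/2}$. Let $J\ge0$ be the mean Kullback–Leibler divergence of this law of $c$ given $z$ from the posterior under the model. Taking expectations in $\log p(z)=\log p(z,c)-\log p(c|z)$, as in [13], gives
$$\begin{aligned}\ell(\Gamma)+2J={}&\log\det\Psi+\operatorname{tr}\Psi^{-1}(S-UU^T)-\log\det(I-U^TS^{-1}U)\\&+\|\Psi^{-1/2}(M\Omega^{1/2}-U)\|_F^2+(\operatorname{tr}\Omega-r-\log\det\Omega).\end{aligned}$$
By Theorem 1 the right side is at least $\Phi(U)$. Equality holds for $\Omega=I$, $M=U$ and $\Gamma=\Gamma(U)$, which proves the first claim. Conversely, given $M,\Psi$, choose $U,\Omega$ so that $c$ given $z$ follows the posterior. Then $J=0$, so $\Phi(U)\le\ell(\Gamma)$. ∎

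### 2.3. A quasi-polynomial algorithm

We use the following result [15, Theorem 1.2 and Remark 1.3]. Let $Q:\mathbf R^n\to\mathbf R^J$ be a quadratic map and $P$ a polynomial of degree $e$, both with integer coefficients. In $(en)^{O(J)}$ arithmetic operations one can decide whether $P\circ Q$ has a real zero, and if so compute one as a vector of algebraic numbers. Bit sizes grow by a factor $(en)^{O(J)}$, and the zero can be approximated efficiently.

**Theorem 3** *Given a rational $S\succeq0$ of bit size $b$, and $0<\varepsilon\le1/2$, one can compute $\Gamma\in\mathcal M_r$ with $\ell(\Gamma)\le\ell_r+\varepsilon$ in time*
$$d^{\,O(r^2\log^2(d/\varepsilon))}\,b^{O(1)}.$$

**Proof.** An error $O(\varepsilon)$ suffices. Since $\Gamma\succeq I$, replacing $S$ by $S'$ changes $\ell(\Gamma)$ by at most
$$d\,\|S-S'\|.\tag{1}$$
We may therefore add $(\varepsilon/d)I$ to $S$ and assume $S\succ0$.

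*Step 1: a rational cost.* The function $g(a)=f(a)-\log(1+a)$ takes values in $[0,1]$. By Theorem 7 in the appendix, it is within $\varepsilon/d$ of a rational function $\tilde g=p/q$ of degree $D=O(\log^2(d/\varepsilon))$, with $q>0$ on $[0,\infty)$. Thus $\Phi$ is within $\varepsilon$ of $c_0+\log\Delta+R$, where
$$\begin{aligned}c_0&=\log\det(I+C_X)+\log\det(I+C_Y),\\ \Delta(U)&=\frac{\det(I-U_X^T(I+C_X)^{-1}U_X)\,\det(I-U_Y^T(I+C_Y)^{-1}U_Y)}{\det(I-U^TS^{-1}U)},\\ R(U)&=\operatorname{tr}\tilde g(C_X-U_XU_X^T)+\operatorname{tr}\tilde g(C_Y-U_YU_Y^T).\end{aligned}$$

*Step 2: few quadratic forms.* Write $A=C_X$ and $V=(U_X,AU_X,\dots,A^{D-1}U_X)$. Expanding powers gives
$$q(A-U_XU_X^T)=q(A)+VT_qV^T,$$
and similarly for $p$. The entries of $T_p,T_q$ are polynomials of degree at most $D$ in those of $U_X^TA^jU_X$, $j<D$. Put
$$H_1=V^Tq(A)^{-1}V,\quad H_2=V^Tp(A)q(A)^{-2}V,\quad T=(I+T_qH_1)^{-1}T_q .$$
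Here $\det(I+T_qH_1)=\det q(A-U_XU_X^T)/\det q(A)>0$. The matrix inversion lemma yields
$$\operatorname{tr}\tilde g(A-U_XU_X^T)=\operatorname{tr}\tilde g(A)+\operatorname{tr}(T_pH_1-TH_2-T_pH_1TH_1).$$
The matrices $H_1,H_2$ are block Hankel, so only $O(D)$ different $r\times r$ blocks occur. By Cayley–Hamilton, they are also linear combinations of the $U_X^TA^jU_X$ with $j<d$. The same holds for $Y$.

Hence $R$ and $\Delta$ are rational functions of $J=O(r^2\min(D,d))$ quadratic forms in $U$. They have degree $(rD)^{O(1)}$, and positive denominators on the domain of $\Phi$. They can be expanded in time $(dD)^{O(J)}b^{O(1)}$.

*Step 3: search.* At a minimizer of $\Phi$,
$$0\le c_0+\log\Delta\le\Phi\le\Phi(0)\le c_0+d,\qquad |R|\le d+1 .$$
Choose rational pairs $(\beta,\gamma)$ such that $(\log\beta,\gamma)$ runs through a grid of mesh $\varepsilon$ covering these ranges of $(\log\Delta,R)$. For each pair, test the system
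$$\Delta\le\beta,\qquad R\le\gamma,\qquad\text{all leading minors of }I-U^TS^{-1}U\text{ are positive}.$$
To do so, clear denominators, write $P\le0$ as $P+y^2=0$ and $P>0$ as $Py^2=1$ with new variables $y$, and sum the squares of the equations. By [15], a test costs $(dD)^{O(J)}b^{O(1)}=d^{O(r^2D)}b^{O(1)}$. There are $(bd/\varepsilon)^{O(1)}$ tests.

A feasible pair that minimizes $\log\beta+\gamma$ within $\varepsilon$ gives $U$ with $\Phi(U)\le\ell_r+O(\varepsilon)$. Output $\Gamma(U)$, after rounding $U$, and rounding the two clipped blocks upwards in the semidefinite order. Polynomially many digits suffice, because $\|U\|^2\le\|S\|$ and $\ell$ is $d(1+\|S\|)$-Lipschitz on $\{\Gamma\succeq I\}$. ∎

### 2.4. Interpretation

The factor $r^2$ counts the entries of a Gram matrix. The factor $\log^2(d/\varepsilon)$ is the degree used to approximate $f$ across its singularity at the noise level. Both could be artefacts of the method. The next section shows that neither is.

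## 3. FROM THE LIKELIHOOD TO GRAPH COLOURING

**Notation.** Let $\mathrm{Gr}(r,n)$ be the set of rank $r$ orthogonal projectors on $\mathbf R^n$, where $n=d_Y$. The row space of $W=\Gamma_{XY}\Gamma_Y^{-1}$ is spanned by the canonical weight vectors of $Y$ with nonzero correlation. Fixing a subspace that contains them gives the profile cost
$$\ell[\Pi]=\min\{\ell(\Gamma):\Gamma\succeq I,\ W\Pi=W\},\qquad \ell_r=\min_{\Pi\in\mathrm{Gr}(r,n)}\ell[\Pi].$$
A *quadratic function with $m$ terms* is
$$H(\Pi)=\sum_{i=1}^m\operatorname{tr}(A_i\Pi B_i\Pi),$$
with $A_i,B_i$ rational and symmetric. It is *normalized* if all these matrices have norm at most 1. Linear functions and constants are included, since $\operatorname{tr}(A\Pi I\Pi)=\operatorname{tr}A\Pi$. Throughout, quadratic functions on a Grassmannian are meant in this sense. For $r=1$ they are all the quartic forms on the sphere.

### 3.1. Every quadratic function as a profile likelihood

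**Theorem 4** *Let $H$ be normalized with $m$ terms, and let $0<\eta<1$. In time polynomial in the size of $H$ and $\log(1/\eta)$, one can compute rational data with $d_Y=n\le d_X\le2(m+2)n$ and $k=d$, and rationals $c$ and $\theta>0$, such that*
$$|\ell[\Pi]-c-\theta H(\Pi)|\le\theta\eta\quad\text{for all }\Pi\in\mathrm{Gr}(r,n),$$
*and $\log(1/\theta)=O(\sqrt m+\log(n/\eta))$.*

The square root in the last bound is what will make the exponent sharp.

**Proof.** *Step 1: the profile.* Take $C_Y=LI$ and $C_{XY}=\sqrt L\,G$, with $\|G\|\le1$ and $C_X\succ GG^T$. We claim that
$$0\le\ell[\Pi]-n(1+\log L)-F(C_X-G\Pi G^T)\le2n/L.\tag{2}$$
Parametrize $\Gamma$ by $\Gamma_Y$, $W$ and $\Psi=\Gamma_X-W\Gamma_YW^T$. If $W\Pi=W$, factoring the likelihood into that of $Y$ and that of $X$ given $Y$ gives
$$\begin{aligned}\ell(\Gamma)={}&\log\det\Gamma_Y+L\operatorname{tr}\Gamma_Y^{-1}+\log\det\Psi+\operatorname{tr}\Psi^{-1}(C_X-G\Pi G^T)\\&+\|\Psi^{-1/2}(\sqrt L\,W-G\Pi)\|_F^2 .\end{aligned}$$
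If $\Gamma\succeq I$, then $\Psi^{-1}=(\Gamma^{-1})_X\preceq I$, and Theorem 1 gives the lower bound.

That bound is the value of $\ell$ at $\Gamma_Y=LI$, $W=G\Pi/\sqrt L$, $\Psi=(C_X-G\Pi G^T)\vee I$. This $\Gamma$ dominates $\operatorname{diag}(I,0)$, so $\Gamma+\operatorname{diag}(0,I)$ is feasible for $\ell[\Pi]$. The addition lowers the trace term. By concavity, it raises $\log\det$ by at most
$$\operatorname{tr}(\Gamma^{-1})_Y=n/L+\operatorname{tr}W^T\Psi^{-1}W\le2n/L .$$
This proves (2).

*Step 2: the data.* Append one or two terms with $B_i=0$, so that $m$ is odd and $\sum_iA_i=0$. Theorem 8 in the appendix supplies numbers $\alpha_1,\dots,\alpha_m\in[\mu,1/2]$, with $\mu=e^{-O(\sqrt m)}$, such that the matrix $K_{ij}=\alpha_i/(\alpha_i+\alpha_j)$ satisfies
$$|(K^{-1})_{ij}|\le e^{O(\sqrt m)},\qquad\sum_{i,j}(K^{-1})_{ij}=2 .$$
Put $B_0=\frac12\sum_{i,j}(K^{-1})_{ji}B_i$ and $B_j'=\sum_i(K^{-1})_{ji}(B_0-B_i)$. Then
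$$\sum_jB'_j=0,\qquad\sum_jK_{ij}B'_j=B_0-B_i.\tag{3}$$
Choose $\delta=e^{-O(\sqrt m)}$, $\delta\le1$, with all $\|\delta A_i\|,\|\delta B'_j\|\le1/4$. For $0<t\le\mu/(16m)$, define
$$T=-\delta\sum_{i,j}K_{ij}(A_i+B'_j),\qquad P_i=I+\delta A_i,\qquad Q_j=I+\delta B'_j+\frac tmT .$$
Since $\sum K_{ij}=m^2/2$, we have $\|T\|\le m^2/4$. Thus $P_i$ and $Q_j$ are within $1/2$ of $I$. Also
$$\sum_iP_i=mI,\qquad\sum_jQ_j=mI+tT.$$

Let $X$ consist of $2m$ blocks of dimension $n$. Let $C_X$ be diagonal, with blocks $(1+\alpha_i)I$ and $(1-\alpha_j)I$. Let the corresponding blocks of $G$ be
$$\sqrt{t(1+\alpha_i)}\,P_i^{1/2}\qquad\text{and}\qquad\sqrt t\,Q_j^{1/2}.$$
Then $\|G\|^2\le4mt\le\mu/4$, so Step 1 applies.

*Step 3: expansion.* Put $E=G\Pi G^T$, and let $\lambda_a$ be the diagonal entries of $C_X$. With $f'[\cdot,\cdot]$ the divided difference of $f'$, the usual second order expansion [19] is
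$$F(C_X-E)=F(C_X)-\operatorname{tr}f'(C_X)E+\tfrac12\sum_{a,b}f'[\lambda_a,\lambda_b]E_{ab}^2+O(d_X\|E\|^3\mu^{-4}).\tag{4}$$
To bound the remainder, integrate $f(\zeta)\operatorname{tr}(\zeta I-C_X+E)^{-1}/(2\pi\mathrm i)$ over the circles with diameters $[\frac14,1-\frac\mu2]$ and $[1+\frac\mu2,\frac74]$, using the two analytic branches of $f$. On these circles the resolvent of $C_X$ has norm at most $2/\mu$. Its Neumann series therefore has ratio at most $2\|E\|/\mu\le1/2$, which gives the stated bound.

The linear term of (4) is $-2mrt-t^2\operatorname{tr}T\Pi$. For the quadratic term, note that
$$f'[1+\alpha_i,1+\alpha_j]=\frac{-1}{(1+\alpha_i)(1+\alpha_j)},\qquad f'[1+\alpha_i,1-\alpha_j]=\frac{-K_{ij}}{1+\alpha_i},$$
and $f'[1-\alpha_i,1-\alpha_j]=0$. Any two blocks $G_1,G_2$ of $G$ satisfy $\|G_1\Pi G_2^T\|_F^2=\operatorname{tr}(G_1^TG_1\Pi G_2^TG_2\Pi)$. So the quadratic term equals
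$$-\tfrac12t^2m^2r-t^2\sum_{i,j}K_{ij}\operatorname{tr}(P_i\Pi Q_j\Pi).$$
By (3) and $\sum A_i=0$, the last sum is
$$\tfrac12m^2r-\operatorname{tr}T\Pi-\delta^2H(\Pi)+O(nm^3t).$$
The two occurrences of $\operatorname{tr}T\Pi$ cancel, leaving
$$F(C_X-G\Pi G^T)=F(C_X)-2mrt-m^2rt^2+t^2\delta^2H(\Pi)+O(nm^4t^3\mu^{-4}).$$
Take $t$ to be a sufficiently small constant times $\eta\delta^2\mu^4/(nm^4)$. Set $\theta=t^2\delta^2$ and $L=8n/(\theta\eta)$. Then this error and the one in (2) are each at most $\theta\eta/4$, and $\theta$ has the claimed size.

*Step 4: rounding.* As the $d\times d$ data matrix, take a rational approximation of $(dS)^{1/2}$ whose sample covariance is within $\theta\eta/(4d)$ of $S$. By (1), this costs another $\theta\eta/4$. Round the constant term to the same accuracy. All of this requires polynomially many digits. ∎

### 3.2. Colouring as a quadratic function with few terms

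**Theorem 5** *Given a graph with $N$ vertices and integers $r,s\ge1$, put $n=r^3s^2\,3^{\lceil N/(rs)^2\rceil}$. In time $n^{O(1)}$ one can construct a normalized $H$ on $\mathrm{Gr}(r,n)$ with $O(s^2)$ terms, and a number $n^{-O(1)}\le\gamma\le1$, such that $\min H\le0$ if the graph is 3-colourable and $\min H\ge\gamma$ otherwise.*

**Proof.** *Step 1: a quartic form.* We use the standard device of grouping vertices (see [17]). After adding isolated vertices, split the graph into $p=r^2s^2$ groups, each with $\nu=3^{\lceil N/p\rceil}$ colourings. Put $n_0=p\nu$. Index $v\in\mathbf R^{n_0}$ by a group $j$ and a colouring $i\in\{1,\dots,\nu\}$.

Let $e(v)$ be the sum of the $v_{ji}^2$ over improper colourings of a group, and of the $v_{ji}v_{j'i'}$ over conflicting colourings of groups $j<j'$. With $\sigma_j=\sum_iv_{ji}$, define
$$h(v)=\sum_j\sum_{i<i'}(i-i')^2v_{ji}^2v_{ji'}^2+\Big(\sum_j(\sigma_j-\sigma_1)^2\Big)^2+e(v)^2 .$$
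The sum over $i<i'$ equals $(\sum_iv_{ji}^2)(\sum_ii^2v_{ji}^2)-(\sum_iiv_{ji}^2)^2$. So $h$ is a sum of $2p+2$ products of two quadratic forms. It vanishes at the normalized indicator vector of a proper colouring.

Suppose there is no proper colouring, and put $\omega=1/(100n_0^3)$. We claim that $h>\omega^4$ on the unit sphere. Otherwise, for some unit $v$, every entry except the largest in each group has modulus at most $\omega$, while $|\sigma_j-\sigma_1|\le\omega$ and $|e(v)|\le\omega^2$. If $\chi$ is the indicator of those largest entries, then
$$\|v-\sigma_1\chi\|\le2n_0\omega=1/(50n_0^2).$$
Since $e(\chi)\ge1$ and $\|\chi\|^2=p$, we get $e(\sigma_1\chi)\ge\sigma_1^2\ge0.96/n_0$. The matrix of $e$ has norm at most $n_0$, so $e(v)\ge0.9/n_0>\omega^2$. This contradiction proves the claim.

*Step 2: packing many products into one term.* Write $\mathbf R^n=\mathbf R^r\otimes\mathbf R^{n_0}$, and $\Pi_v=I\otimes vv^T$ for unit $v$. If $A,B$ have symmetric blocks $A^{ab}=A^{ba}$ and $B^{ab}=B^{ba}$, then
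$$\operatorname{tr}(A\Pi_vB\Pi_v)=\sum_{a,b=1}^r(v^TA^{ab}v)(v^TB^{ab}v).$$
One term thus holds $r(r+1)/2$ arbitrary products. We obtain $H_0$ with $O(s^2)$ terms and $H_0(\Pi_v)=h(v)$. On $\mathrm{Gr}(r,n)$ it has a Lipschitz constant $\lambda=n^{O(1)}$ for the Frobenius norm.

*Step 3: forcing $\Pi$ to be near some $\Pi_v$.* Put $T_1=\operatorname{diag}(1,\dots,r)\otimes I$, $T_2=\mathbf 1\mathbf 1^T\otimes I$, and
$$\rho(\Pi)=\sum_{i=1}^2\|T_i\Pi-\Pi T_i\|_F^2=2\sum_{i=1}^2\big(\operatorname{tr}T_i^2\Pi-\operatorname{tr}T_i\Pi T_i\Pi\big).$$
This function has four terms and vanishes at every $\Pi_v$.

Let $\Pi'$ be the block diagonal part of $\Pi$. The first commutator gives $\|\Pi-\Pi'\|_F\le\sqrt\rho$. Hence $\|T_2\Pi'-\Pi'T_2\|_F\le(1+2r)\sqrt\rho$. The blocks of this last matrix are $\Pi^{bb}-\Pi^{aa}$, so
$$\|\Pi-I\otimes\Pi^{11}\|_F\le(2+2r)\sqrt\rho .$$
If $v$ is a leading eigenvector of $\Pi^{11}$, then $\Pi_v$ is a nearest rank $r$ projector to $I\otimes\Pi^{11}$. Consequently $\|\Pi-\Pi_v\|_F\le8r\sqrt\rho$. For $\kappa=32r^2\lambda^2/\omega^4$,
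$$H_0(\Pi)+\kappa\rho\ \ge\ h(v)-8r\lambda\sqrt\rho+\kappa\rho\ \ge\ h(v)-\omega^4/2 .$$
Normalizing $H_0+\kappa\rho$ costs a factor $n^{O(1)}$ and gives $H$. ∎

### 3.3. The lower bound

The exponential time hypothesis (ETH) states that, for some $a>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{aN})$. It implies the same for 3-colouring with $N$ vertices [16].

**Theorem 6** *Consider the problem of computing $\ell_r$ within $\varepsilon$.*

*(a) With $\varepsilon$ given in binary, it is NP-hard for every fixed $r\ge1$, and also for $r=\min(d_X,d_Y)-1$.*

*(b) With all $k$ samples listed, $\varepsilon=1/k$, and $r$ part of the input, it is NP-hard.*

*(c) Assume ETH. There is an absolute constant $c_*>0$ such that, for every fixed $r\ge1$, no algorithm solves the problem with $k\ge d$ listed samples and $\varepsilon=1/k$ in time $d^{\,c_*r^2\log^2k}$ times a polynomial in the input size.*

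These bounds also apply to finding a nearly optimal $\Gamma$, since one can evaluate $\ell$ there.

**Proof.** Apply Theorem 5, and then Theorem 4 with $\eta=\gamma/4$. Colourable graphs give $\ell_r\le c+\theta\gamma/4$, and the others give $\ell_r\ge c+3\theta\gamma/4$. Accuracy $\varepsilon=\theta\gamma/8$ distinguishes the two. Repeating the samples leaves $S$ unchanged, so in (b) and (c) we take $k$ to be the least multiple of $d$ above $1/\varepsilon$. Then
$$\log d=O\Big(\frac N{r^2s^2}+\log(2rs)\Big),\qquad\log(1/\varepsilon)\le\log k=O(s+\log d).\tag{5}$$

For (a), take $s=\lceil\sqrt N\rceil$. Then $d$ and $\log(1/\varepsilon)$ are polynomial in $N$. For the second claim of (a), start with $r=1$ and apply Theorem 4 to $H(I-\Pi)$ on $\mathrm{Gr}(n-1,n)$. This takes one more term and a polynomial rescaling.

For (b), take $s=1$ and $r=\lceil\sqrt N\rceil$. Now $d$ and $k$ are both polynomial in $N$.

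For (c), take $s=\lceil N^{1/3}\rceil$. Once $N$ is large in terms of $r$, (5) gives $\log d=O(N^{1/3}/r^2)$ and $\log k=O(N^{1/3})$. The data are built in time $2^{o(N)}$, and
$$r^2\log^2k\,\log d=O(N)$$
with an absolute constant. The supposed algorithm would decide 3-colourability in time $2^{O(c_*N)+o(N)}$. For small $c_*$, this contradicts ETH. ∎

### 3.4. Interpretation

The hard data have variances that approach the noise level geometrically from both sides. These scales interact through a Cauchy matrix, and at accuracy $\varepsilon$ about $\log^2(1/\varepsilon)$ of them can be controlled independently. Each carries about $r^2$ quadratic forms. The algorithm uses the same geometric spacing to approximate $f$, which is why the two bounds meet.

Theorem 4 also shows, with no complexity assumption, that a one-component likelihood in dimension $O(n^2)$ can have $2^{n-1}$ separated local maxima. Take $H(vv^T)=\sum_iv_i^4$ and $\eta=1/(4n^2)$, with $n\ge2$. Then $H=1/n$ at the centre of each orthant, and $H\ge1/(n-1)$ on its boundary. On the compact set $\{\Gamma\in\mathcal M_1:\ell(\Gamma)\le c+\theta(1/n+\eta)\}$, it follows that $W\ne0$ and that the weight vector has no zero coordinate. Every sign pattern occurs there. Each pattern, up to an overall sign, therefore contains its own local minimum of $\ell$.

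### 3.5. Practical aspects

The algorithm of Theorem 3 is not meant for practice, and the lower bounds concern worst case data. There is a simple test that identifies easy data.

Let $S\succ0$, let $\xi_{r+1}$ be the largest discarded sample canonical correlation, and let $\hat\Gamma$ be $S$ with the discarded correlations set to zero. By [5], $\hat\Gamma$ is optimal when the constraint $\Gamma\succeq I$ is dropped. In canonical coordinates one sees that $S\preceq(1+\xi_{r+1})\hat\Gamma$. So if
$$\lambda_{\min}(S)\ge1+\xi_{r+1},$$
then $\hat\Gamma\succeq I$, and ordinary CCA gives the exact maximum likelihood covariance. Hardness thus requires a direction whose sample variance is less than twice the noise variance. That is also where adding the noise covariance, as RCCA does, changes the data substantially.

## 4. CONCLUSIONS

Replacing the likelihood by the expected log likelihood turns an NP-hard problem into an eigenvalue problem, already for one component. At the statistically natural accuracy of a constant factor, the true likelihood can be maximized in time $d^{O(r^2\log^2k)}$. Under ETH, neither square in the exponent can be lowered.

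We have not addressed the average case. It remains open whether the difficulty persists for samples drawn from the model itself, with $k$ comparable to $d$.

## 5. REFERENCES

[1] T. De Bie, B. De Moor, "On the regularization of canonical correlation analysis", Proc. ICA 2003.

[2] H. Hotelling, "Relations between two sets of variates", Biometrika, 28, 1936.

[3] H.D. Vinod, "Canonical ridge and econometrics of joint production", J. Econometrics, 4, 1976.

[4] M.W. Browne, "The maximum-likelihood solution in inter-battery factor analysis", British J. Math. Statist. Psychology, 32, 1979.

[5] F.R. Bach, M.I. Jordan, "A probabilistic interpretation of canonical correlation analysis", Technical Report 688, Dept. of Statistics, U.C. Berkeley, 2005.

[6] M. Steiner, K. Gerlach, "Fast converging adaptive processor for a structured covariance matrix", IEEE Trans. Aerospace and Electronic Systems, 36, 2000.

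[7] B. Kang, V. Monga, M. Rangaswamy, "Rank-constrained maximum likelihood estimation of structured covariance matrices", IEEE Trans. Aerospace and Electronic Systems, 50, 2014.

[8] A. Wiesel, Y.C. Eldar, A. Yeredor, "Linear regression with Gaussian model uncertainty: algorithms and bounds", IEEE Trans. Signal Processing, 56, 2008.

[9] R. Guo, J. Zhu, X. Jiang, F. Qu, "Fast and efficient implementation of the maximum likelihood estimation for the linear regression with Gaussian model uncertainty", arXiv:2507.11249.

[10] C. Gao, Z. Ma, H.H. Zhou, "Sparse CCA: adaptive estimation and computational barriers", Annals of Statistics, 45, 2017.

[11] Z. Lai, L.-H. Lim, K. Ye, "Grassmannian optimization is NP-hard", arXiv:2406.19377.

[12] T. Tang, Y. Khoo, Z. Lai, L.-H. Lim, "Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time", arXiv:2611.37748.

[13] R.M. Neal, G.E. Hinton, "A view of the EM algorithm that justifies incremental, sparse, and other variants", in Learning in Graphical Models, 1998.

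[14] D.J. Newman, "Rational approximation to |x|", Michigan Math. J., 11, 1964.

[15] D. Grigoriev, D.V. Pasechnik, "Polynomial-time computing over quadratic maps I: sampling in real algebraic sets", Computational Complexity, 14, 2005.

[16] R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?", J. Computer and System Sciences, 63, 2001.

[17] J. Chen, X. Huang, I.A. Kanj, G. Xia, "Strong computational lower bounds via parameterized complexity", J. Computer and System Sciences, 72, 2006.

[18] S. Schechter, "On the inversion of certain matrices", Mathematical Tables and Other Aids to Computation, 13, 1959.

[19] R. Bhatia, "Matrix Analysis", Springer, 1997, Chapter V.

[20] B. Beckermann, A. Townsend, "On the singular values of matrices with displacement structure", SIAM J. Matrix Analysis and Applications, 38, 2017.

## 6. APPENDIX - TWO ESTIMATES ON A GEOMETRIC GRID

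Both estimates use the nodes $\xi^j$, where $\xi=1-1/s$ and $s\ge2$ is an integer. Note that $1/4\le\xi^s\le1/e$. The first adapts Newman's construction [14] to a piecewise analytic function, an extension that goes back to Szüsz and Turán. The second is an instance of the known link between Cauchy matrices and rational approximation [20].

**Theorem 7** *In time $s^{O(1)}$ one can compute a rational function $\tilde g$ of degree $O(s^2)$, with rational coefficients and positive denominator on $[0,\infty)$, that is within $O(s^22^{-s})$ of $g(a)=f(a)-\log(1+a)$ for all $a\ge0$.*

**Proof.** Put $\tau=a/(1+a)$ and $x=2\tau-1$. Then
$$g=\sum_{j\ge2}\Big(1-\frac1j\Big)\tau^j\quad(\tau\le\tfrac12),\qquad g=1-\sum_{j\ge1}\frac{(1-\tau)^j}j\quad(\tau\ge\tfrac12).$$
Truncate these series at degree $s$, to get $p_-$ and $p_+$ respectively. Each has error at most $2^{-s}$ on its own half. On all of $[0,1]$, each has size $O(s)$ and derivative $O(s^2)$. Define
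$$u(x)=\prod_{j=0}^{s^2}(x+\xi^j),\qquad w=\frac{u(x)^2}{u(x)^2+u(-x)^2},\qquad\tilde g=wp_++(1-w)p_- .$$
Let $x\ge0$; the other case is symmetric. The error is at most $2^{-s}+(1-w)|p_+-p_-|$.

If $x\le e^{-s}$, comparison with $x=0$ gives $|p_+-p_-|=O(s^22^{-s})$. Otherwise $x$ lies in the interval spanned by some $s+1$ consecutive nodes. Each of these is within a factor 4 of $x$, so $|x-\xi^j|/(x+\xi^j)\le3/5$. For the other nodes this ratio is at most 1. Hence $1-w\le(3/5)^{2s}\le2^{-s}$. ∎

**Theorem 8** *Let $m$ be odd, $s=\lceil\sqrt m\rceil+1$, $\alpha_i=\xi^i/2$ and $K_{ij}=\alpha_i/(\alpha_i+\alpha_j)$ for $1\le i,j\le m$. Then $\alpha_m\ge e^{-O(\sqrt m)}$. The entries of $K^{-1}$ have modulus at most $e^{O(\sqrt m)}$, and their sum is 2.*

**Proof.** First, $\alpha_m\ge4^{-m/s}/2$. The inversion formula for Cauchy matrices [18] gives
$$(K^{-1})_{ij}=4\pi_i\pi_jK_{ij},\qquad\pi_i=\prod_{l\ne i}\frac{\alpha_i+\alpha_l}{\alpha_i-\alpha_l}.$$
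Since $\xi^{-j}-1\ge j/s$,
$$\log|\pi_i|\le2\sum_{l\ge1}\log\frac{1+\xi^l}{1-\xi^l}=4\sum_{j\text{ odd}}\frac1{j(\xi^{-j}-1)}\le4s\sum_{j\text{ odd}}\frac1{j^2}\le5s .$$
Finally, $K-\frac12\mathbf 1\mathbf 1^T$ is skew-symmetric of odd order. Its determinant, which equals $(1-\frac12\mathbf 1^TK^{-1}\mathbf 1)\det K$, is therefore zero. ∎
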